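\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ps}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bx}{\bm{x}}\newcommand{\by}{\bm{y}}\newcommand{\bv}{\bm{v}}
\newcommand{\be}{\bm{e}}\newcommand{\bw}{\bm{w}}\newcommand{\bq}{\bm{q}}
\newcommand{\bc}{\bm{c}}\newcommand{\bff}{\bm{f}}\newcommand{\bo}{\bm{o}}
\newcommand{\bone}{\bm{1}}
\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bC}{\bm{C}}
\newcommand{\bD}{\bm{D}}\newcommand{\bE}{\bm{E}}\newcommand{\bF}{\bm{F}}
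\newcommand{\bJ}{\bm{J}}\newcommand{\bL}{\bm{L}}\newcommand{\bM}{\bm{M}}
\newcommand{\bR}{\bm{R}}\newcommand{\bU}{\bm{U}}\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}\newcommand{\bX}{\bm{X}}\newcommand{\bY}{\bm{Y}}
\newcommand{\ts}{\theta_{\mathrm{sig}}}
\newcommand{\td}{\theta_{\mathrm{deg}}}
\newcommand{\musc}{\mu_{\mathrm{sc}}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Nonlinear Laplacians without compression:\\ Degree outliers, dense signals, and fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonlinear Laplacian of a symmetric matrix $\bY$ is $\bY+\diag(\sigma(\bY\bone))$. Ma and Kunisky determined its top eigenvalue and eigenvector overlap for a sparse rank-one signal in Gaussian noise, after compressing the matrix to the orthogonal complement of $\bone$. They predicted that compression makes no difference for sparse signals, and proposed a formula for dense ones. We determine the leading eigenvalues and overlaps of the uncompressed matrix, at every signal density and for Wigner noise under the optimal tail condition. The answer is governed by an explicit $2\times2$ matrix function, one entry of which gives the earlier theorem, and it contradicts both predictions. In particular, noise alone can create an outlier that hides the signal. A planted submatrix of strength $0.756$ can be weakly recovered from the top eigenvector of a compressed nonlinear Laplacian, but not from that of any uncompressed one. For Gaussian noise we also prove a central limit theorem for the outliers, with explicit variance.
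\end{abstract}

\section{Introduction}

A basic form of principal component analysis (PCA) asks for a unit vector $\bx$ given a noisy copy $\hat\bY$ of $\beta\bx\bx^\top$. A test achieves \emph{strong detection} if it tells $\beta>0$ from $\beta=0$ with vanishing error probability. An estimator achieves \emph{weak recovery} if its correlation with $\bx$ does not vanish. The top eigenpair of $\hat\bY$ does both when $\beta>1$.

When the entries of $\bx$ tend to be positive, the row sums of $\hat\bY$ are also informative. Ma and Kunisky \cite{MK25} proposed to lower the threshold by adding a bounded function of the row sums to the diagonal. Their theorem concerns a compression of the resulting matrix and requires $\bx$ to be sparse. We study the matrix itself, in the following model.

\begin{defn}[Biased PCA at density $p$]\label{def:model}
Fix $\beta\ge0$, $p\in[0,1]$, and a probability measure $\eta$ on $\R$ with mean $m_1$ and second moment $m_2\in(0,\infty)$. We exclude the trivial case where $p=1$ and $\eta$ is a point mass. The observation is $\hat\bY=\beta\bx\bx^\top+\hat\bW$, with $\hat\bW=\bW/\sqrt n$ and the following ingredients.
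\begin{itemize}
\item \textbf{Signal:} $\bx=\by/\|\by\|$, where $\by\in\R^n$ is deterministic and vanishes outside a set $S$ of size $k$. We assume that $k\to\infty$, that $k/n\to p$, and that $\eta_n:=\frac1k\sum_{i\in S}\delta_{y_i}$ converges to $\eta$ weakly and in second moment.
\item \textbf{Noise:} $\bW$ is symmetric and $\max_i|W_{ii}|/\sqrt n\to0$ in probability. Its entries above the diagonal are i.i.d.\ from a fixed law with mean $0$, variance $1$, and
\begin{equation}\label{eq:tail}
\lim_{t\to\infty}t^4\,\Ps(|W_{12}|>t)=0.
\end{equation}
\end{itemize}
\end{defn}

By conditioning, this covers random signals independent of $\bW$ that satisfy the assumptions in probability. It thus includes both sparsity models of \cite{MK25}, where $p=0$ and $\bW$ is drawn from the Gaussian orthogonal ensemble (GOE).

\begin{example}[Planted Submatrix and Planted Clique]\label{ex:planted}
The Gaussian Planted Submatrix model has $\eta=\delta_1$, $k=\lfloor\beta\sqrt n\rfloor$, and GOE noise. In the Planted Clique model, $\sqrt n\,\hat\bY$ is the $\pm1$ adjacency matrix of $G(n,1/2)$ with a clique added on a set $S$ of this size. It differs negligibly from an instance of Definition~\ref{def:model} (Section~\ref{sec:planted}).
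\end{example}

\subsection{Summary of contributions}

Our main result, Theorem~\ref{thm:main}, extends the main theorem of \cite{MK25} to the uncompressed matrix and to all densities $p\in[0,1]$. It also dispenses with Gaussian noise, monotonicity of the nonlinearity, and the third moment of the signal. Theorem~\ref{thm:clt} refines it to a central limit theorem when the noise is Gaussian.

These results answer three questions raised in \cite{MK25}. Compression does change the top of the spectrum, and it strictly improves the best attainable threshold (Corollary~\ref{cor:sparse} and Theorem~\ref{thm:sep}). The formula proposed there for dense signals is incorrect (Proposition~\ref{prop:dense}). Finally, an outlier can appear and disappear any number of times as $\beta$ grows (Proposition~\ref{prop:reentry}).

\subsection{Nonlinear Laplacians and their compression}

Throughout, $\sigma:\R\to\R$ is Lipschitz with $|\sigma|\le K$, and $\sigma_+:=\sup\sigma$. Let $\be:=\bone/\sqrt n$, and let the columns of $\bV\in\R^{n\times(n-1)}$ be an orthonormal basis of $\be^\perp$.

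\begin{defn}[\cite{MK25}]
The \emph{$\sigma$-Laplacian} and the \emph{compressed $\sigma$-Laplacian} are
\[
\bL:=\hat\bY+\bD\quad\text{and}\quad\tilde\bL:=\bV^\top\bL\bV,\qquad\text{where }\bD:=\diag(\sigma(\hat\bY\bone)).
\]
\end{defn}

The associated algorithms threshold the top eigenvalue, and estimate $\bx$ by the top eigenvector $\bv_1(\bL)$ or $\bV\bv_1(\tilde\bL)$.

\subsection{Location of outlier eigenvalues}

Let $g\sim\mathcal N(0,1)$, $y\sim\eta$, and $\varepsilon\sim\mathrm{Ber}(p)$ be independent, and put $\kappa:=m_1/m_2$. Let $\nu$ be the law of $\sigma(g+\beta\kappa\varepsilon y)$, which models a typical entry of $\bD$. The largest point of its support is $\sigma_+$. For $\theta>\sigma_+$, define the random variables
\[
u:=\frac1{\theta-\sigma(g+\beta\kappa\varepsilon y)},\qquad u_1:=\frac1{\theta-\sigma(g+\beta\kappa y)},
\]
and six functions of $\theta$:
\begin{equation}\label{eq:six}
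\begin{aligned}
a_0&:=\E u,& a_1&:=\E[gu],& a_2&:=\E[(g^2-1)u],\\
b_0&:=\sqrt{\beta p/m_2}\;\E[yu_1],\quad& b_1&:=\sqrt{\beta p/m_2}\;\E[ygu_1],\quad& s&:=(\beta/m_2)\,\E[y^2u_1].
\end{aligned}
\end{equation}
Set $H(\theta):=\theta+a_0(\theta)$, so that $H'=1-\E u^2$ is increasing, and let
\[
\theta_*:=\inf\{\theta>\sigma_+:H'(\theta)>0\},\qquad\lambda_*:=H(\theta_*).
\]
Values at $\theta_*$ always mean limits from the right. The number $\lambda_*$ is the right edge of the free convolution of $\nu$ with the semicircle law. An \emph{outlier} is an eigenvalue whose limit exceeds $\lambda_*$.

\paragraph{Prior work: sparse signals with compression}
Let $\ts$ be the solution of $s(\theta)=1$ in $(\theta_*,\infty)$, or $\theta_*$ if there is none.

\begin{thm}[\cite{MK25}]\label{thm:mk}
Let $p=0$, let $\bW$ be GOE, and let $\sigma$ be non-decreasing. Let the signal have i.i.d.\ entries, with $m_1>0$ and a finite third moment, on a random support of size $k\gg\log n$. Then almost surely $\lambda_1(\tilde\bL)\to H(\ts)$. The squared overlap $\langle\bx,\bV\bv_1(\tilde\bL)\rangle^2$ tends to $-H'(\ts)/(\beta s'(\ts))$ if $\ts>\theta_*$, and to $0$ if $\ts=\theta_*$ and $H'(\theta_*)=0$.
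\end{thm}

The condition $H'(\theta_*)=0$ is implicit in \cite{MK25}. It fails exactly when $\int(\sigma_+-t)^{-2}\,d\nu(t)<1$.

\paragraph{Our contribution: all densities, without compression}
The scalar equation $s=1$ must be replaced by $\det\Gamma=0$, where
\begin{equation}\label{eq:Gamma}
\Gamma(\theta):=\begin{pmatrix}s-1&b_1\\b_1&a_2\end{pmatrix}-\frac1{a_0}\begin{pmatrix}b_0\\a_1-1\end{pmatrix}\begin{pmatrix}b_0\\a_1-1\end{pmatrix}^{\!\top}.
\end{equation}

\begin{lemma}\label{lem:mono}
For $j=1,2$ there is a unique $\theta_j\in[\theta_*,\infty)$ such that $\lambda_j(\Gamma(\theta))$ is positive on $(\theta_*,\theta_j)$ and negative on $(\theta_j,\infty)$. Each diagonal entry of $\Gamma$ has such a threshold as well.
\end{lemma}

Put $\theta_j:=\theta_*$ for $j\ge3$. Write $\bJ:=[\sqrt\beta\,\bx\ \ \be]\in\R^{n\times2}$, and record the overlaps of the $j$th unit eigenvector in
\[
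\bo_j:=\bJ^\top\bv_j(\bL)=\big(\sqrt\beta\,\langle\bx,\bv_j(\bL)\rangle,\ \langle\be,\bv_j(\bL)\rangle\big)^\top.
\]

\begin{thm}\label{thm:main}
In the model of Definition~\ref{def:model}, the following hold in probability for each fixed $j\ge1$.
\begin{enumerate}
\item $\lambda_j(\bL)\to H(\theta_j)$. In particular, there are at most two outliers.
\item Suppose $\theta_j>\theta_*$ and $\theta_1\ne\theta_2$. Let $\bc=(c_1,c_2)^\top$ span the kernel of $\Gamma(\theta_j)$, normalized by $-\bc^\top\Gamma'(\theta_j)\bc=H'(\theta_j)$. Then $\bo_j\bo_j^\top\to\bc\bc^\top$.
\item Suppose $\theta_j=\theta_*$. If $H'(\theta_*)=0$, or if $\Gamma(\theta)^{-1}$ stays bounded as $\theta\downarrow\theta_*$, then $\bo_j\to0$.
\end{enumerate}
The same statements hold for $\tilde\bL$, with $\Gamma$ replaced by the $1\times1$ matrix $\Gamma_{11}$ and $\bJ$ by $\sqrt\beta\,\bV^\top\bx$. If $\bW$ is GOE and $k/\log n\to\infty$, all of these limits hold almost surely.
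\end{thm}

When $p=0$ we have $\Gamma_{11}=s-1$, so the statement about $\tilde\bL$ contains Theorem~\ref{thm:mk}.

\begin{rmk}
Condition \eqref{eq:tail}, familiar from \cite{LY14}, is necessary. If it fails, then for every $M$ we have $\limsup_n\Ps(\max_{i<j}|W_{ij}|>M\sqrt n)>0$. On this event a test vector supported on two coordinates gives $\lambda_1(\bL)\ge M-K-o_{\Ps}(1)$, so $\lambda_1(\bL)$ has no deterministic limit.
\end{rmk}

\subsection{Fluctuations of outlier eigenvalues}

\begin{thm}\label{thm:clt}
Let $\bW$ be GOE, and suppose that the fourth moment of $\eta_n$ converges to that of $\eta$, which is finite. In the setting of Theorem~\ref{thm:main}(2), let $\bar z$ be the value of $H(\theta_j)$ computed with $(\eta_n,k/n)$ in place of $(\eta,p)$. Then
\[
\sqrt k\,\big(\lambda_j(\bL)-\bar z\big)\to\mathcal N(0,\varsigma^2)\quad\text{in distribution},
\]
where, with all functions evaluated at $\theta_j$,
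\[
\varsigma^2=\begin{cases}\beta^2c_1^4\,m_2^{-2}\;\E\big[y^4\Var(u_1\mid y)\big]&\text{if }p=0,\\[2pt]
p\,\Big(\E\Var(\psi\mid\varepsilon y)+(\E[g\psi])^2+2H'\,(1-c_2^2)^2\Big)&\text{if }p>0.\end{cases}
\]
Here $\alpha:=\big(c_2(1-a_1)-c_1b_0\big)/a_0$ and
\[
\psi:=u\Big[\big(c_1\sqrt{\beta/(pm_2)}\,\varepsilon y+c_2g+\alpha\big)^2+1-c_2^2\Big]-c_2^2\,g.
\]
\end{thm}

Pure noise is the case $\beta=0$, $k=n$. For $\sigma=0$ and $p=1$ the formula gives the classical variance $2(1-\beta^{-2})$. For sparse signals and nonconstant $\sigma$, the outlier carrying the signal fluctuates on the scale $k^{-1/2}$, far above the classical $n^{-1/2}$.

\subsection{Examples: sparse and dense signals}

If $p=0$, then $b_0=b_1=0$ and $\Gamma$ is diagonal. Its first entry gives $\ts$. Its second entry gives a number $\td$ that depends on $\sigma$ alone. This is the solution in $(\theta_*,\infty)$ of
\[
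\Big(1-\E\frac{g}{\theta-\sigma(g)}\Big)^2=\E\frac1{\theta-\sigma(g)}\cdot\E\frac{g^2-1}{\theta-\sigma(g)},
\]
or $\theta_*$ if there is none. Theorem~\ref{thm:main} then reads as follows.

\begin{cor}\label{cor:sparse}
Let $p=0$. Then $\lambda_1(\bL)\to H(\max\{\ts,\td\})$ and $\lambda_2(\bL)\to H(\min\{\ts,\td\})$. If $\ts>\td$, then $\bv_1(\bL)$ has the overlap given in Theorem~\ref{thm:mk}. If $\ts<\td$ and $\beta>0$, then $\langle\bx,\bv_1(\bL)\rangle\to0$. If in addition $\ts>\theta_*$, then $\bv_2(\bL)$ has the overlap given in Theorem~\ref{thm:mk}.
\end{cor}

When $\td>\theta_*$ we call $H(\td)$ the \emph{degree outlier}. It has a simple explanation. In a random graph, the vertices of high degree span a subgraph that is denser than average. An increasing $\sigma$ favors these vertices, and so can create a spike out of noise. The overlap of $\bv_1(\bL)$ with $\bx$ then jumps when $\ts$ passes $\td$. The next result shows that this happens for all of the best nonlinearities.

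\begin{thm}[Compression lowers the threshold]\label{thm:sep}
The following hold in both models of Example~\ref{ex:planted}.
\begin{enumerate}
\item If $0<\beta\le0.756$, then for every bounded Lipschitz $\sigma$, the eigenvalue $\lambda_1(\bL)$ has the same limit as under pure noise, and $\langle\bx,\bv_1(\bL)\rangle\to0$.
\item If $\beta=0.756$, then for some non-decreasing $\sigma$ the matrix $\tilde\bL$ has an outlier, and its top eigenpair achieves strong detection and weak recovery. For every such $\sigma$, the matrix $\bL$ has an outlier under pure noise.
\end{enumerate}
\end{thm}

For comparison, the best nonlinearities found numerically in \cite{MK25} have a reported compressed threshold of $0.755$.

If $p>0$, the two entries of $\Gamma$ interact. For $p=1$ and $\eta=|\mathcal N(0,1)|$, a heuristic in \cite[Section 4.3]{MK25} treats $\bD$ as independent of the noise and arrives at $\lambda_1(\bL)\to H(\ts)$. We determine the sign of its error.

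\begin{prop}\label{prop:dense}
Suppose $\ts>\theta_*$ and $b_0(\ts)\ne0$. Then $\lim\lambda_1(\bL)-H(\ts)$ has the same sign as
\[
a_2+2r(1-a_1)+r^2a_0,\qquad r:=b_1/b_0,
\]
evaluated at $\ts$. If $p>0$, $m_1>0$, $\beta>1$, and $\sigma(t)=\tanh(\delta t)$ with $\delta>0$ small enough, then the hypotheses hold and the sign is positive.
\end{prop}

Lastly, a footnote to the main theorem of \cite{MK25} asks whether an outlier can vanish as the signal gets stronger.

\begin{prop}\label{prop:reentry}
Let $p=0$. For every $N$ there are a non-decreasing $\sigma$, a two-point law $\eta$ with $m_1>0$, and strengths $\beta_1<\dots<\beta_N$ such that each of $\bL$ and $\tilde\bL$ has an outlier at $\beta=\beta_i$ exactly when $i$ is odd.
\end{prop}

\subsection{Proof techniques}

For GOE noise, the block of $\hat\bW$ on $\be^\perp$ is independent of $\bD$, as observed in \cite{MK25}. Compression discards the remaining row and column. We keep them, and eliminate the independent block by a Schur complement. This leaves an exact $2\times2$ problem whose limit is $\Gamma$. Expanding the same $2\times2$ matrix to the next order gives Theorem~\ref{thm:clt}.

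For other noise, we apply a Lindeberg comparison to a soft maximum of the eigenvalues. One noise entry $W_{ij}$ affects only the $\{i,j\}$ block of $\bL$, even through the nonlinear term. We bound its influence by the weight that a Gibbs state puts on these two coordinates. The coordinate weights have bounded sum, so neither delocalization nor a local law is needed.

\subsection{Related work}

\paragraph{Deformed Wigner matrices}
Outliers of a Wigner matrix plus an independent full-rank matrix were described in \cite{CDFF11}, building on \cite{Bia97}. Their fluctuations under complex Gaussian noise are in \cite{CP16}. Reducing outliers to a small determinant is the method of \cite{BN11}. All of these assume the independence that fails for $\bL$.

\paragraph{Diagonals that depend on the noise}
For linear $\sigma$, the limiting spectrum was found in \cite{BDJ06}. The extreme eigenvalues then diverge and follow the largest row sums \cite{CLO26}. The closest analog of our setting is the TAP Hessian of a spin glass. Gufler, Schertzer, and Schmidt \cite{GSS23} located its outliers for magnetizations independent of the disorder, and anticipated that dependence would change the answer. Celentano \cite{Cel24} bounded the extreme eigenvalue of such a Hessian by Gaussian conditioning and comparison.

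\paragraph{Comparison methods}
Lindeberg replacement was applied to a soft maximum by Chatterjee \cite{Cha05a}, and to the trace exponential of a sum of independent matrices by Tropp \cite{Tro26}. The interpolation through mixtures that we use is due to Knowles and Yin \cite{KY17}.

\paragraph{Other algorithms}
Message passing \cite{DM15} and subgraph counting \cite{KM26} find smaller planted cliques than the matrices studied here. Theorem~\ref{thm:sep} compares two spectral algorithms and does not compete with those thresholds. Its proof uses a Cauchy--Schwarz argument of the kind used to choose preprocessing functions in \cite{MM19}.

\section{Preliminaries}

\subsection{Notation}

Eigenvalues are listed in decreasing order. We write $\bE_{11}=\diag(1,0)$ and $\bE_{22}=\diag(0,1)$. For positive definite $\bM$, block inversion gives
\begin{equation}\label{eq:perp}
\bM_\perp:=\bV(\bV^\top\bM^{-1}\bV)^{-1}\bV^\top=\bM-\frac{\bM\be\be^\top\bM}{\be^\top\bM\be}.
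\end{equation}
A \emph{normalized GOE} matrix has variance $1/n$ off the diagonal and $2/n$ on it.

Convergence in probability can be tested along subsequences, so we freely treat countably many such convergences as almost sure. We take the noise independent across $n$. By the Borel--Cantelli lemmas, almost sure convergence to a constant under this coupling implies it under any other.

\subsection{Free probability}

Let $\bW'$ be a normalized GOE matrix. Let $\bD$ be a deterministic diagonal matrix with entries in $[-K,\sigma_+]$ whose empirical law tends to $\nu$, and put $\bB:=\bW'+\bD$. We use two classical facts.
\begin{itemize}
\item Almost surely, the empirical spectral distribution of $\bB$ tends to $\musc\boxplus\nu$ \cite{Pas72,PS11}.
\item The right edge of $\musc\boxplus\nu$ is $\lambda_*$, and $\int(H(\theta)-t)^{-1}\,d(\musc\boxplus\nu)(t)=a_0(\theta)$ for $\theta>\theta_*$ \cite{Bia97}.
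\end{itemize}

\subsection{Random matrix theory}

The next statement follows from standard Gaussian methods \cite{PS11}. We prove it in the form we need. Write $\hat H(\theta):=\theta+\frac1n\Tr(\theta-\bD)^{-1}$.

\begin{prop}\label{prop:goe}
In the setting above, the following hold.
\begin{enumerate}
\item For each fixed $j$, $\lambda_j(\bB)\to\lambda_*$ almost surely.
\item Let $\vartheta_n\to\theta>\theta_*$, and put $\bU=(\vartheta_n-\bD)^{-1}$, $z_n=\hat H(\vartheta_n)$, and $\bR=(z_n-\bB)^{-1}$. For deterministic vectors $\bff$ of bounded norm, $\bff^\top(\bR-\bU)\bff\to0$ almost surely. If $\|\bU\bff\|^2\to\varrho$, then in distribution
\[
\sqrt n\,\bff^\top(\bR-\bU)\bff\to\mathcal N\big(0,2\varrho^2/H'(\theta)\big).
\]
\end{enumerate}
\end{prop}

\begin{proof}
For unit vectors, $\E(\bv^\top\bW'\bv-\bv'^\top\bW'\bv')^2\le\frac4n\|\bv-\bv'\|^2$. Let $\bm g$ be a standard Gaussian vector. The Sudakov--Fernique inequality for processes with equal means \cite{Cha05b} gives, for every $\theta>\sigma_+$,
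\[
\E\lambda_1(\bB)\le\E\max_{\|\bv\|=1}\Big(\tfrac2{\sqrt n}\langle\bm g,\bv\rangle+\theta-\bv^\top(\theta-\bD)\bv\Big)\le\hat H(\theta)\to H(\theta).
\]
By Gaussian concentration, $\Ps(\lambda_1(\bB)>\lambda_*+\epsilon)$ is exponentially small in $n$ for each $\epsilon>0$. Convergence of the spectral distribution supplies the lower bound in (1).

For (2), choose $\epsilon$ with $\lambda_*+2\epsilon<H(\theta)$. Redefine $\bR:=\chi_n(\bB)$, where the functions $\chi_n$ are smooth, uniformly bounded and Lipschitz, and equal to $1/(z_n-t)$ on $[-K-3,\lambda_*+\epsilon]$. This changes $\bR$ only with exponentially small probability, so resolvent identities hold in expectation up to exponentially small errors. Now $\bR$ is a Lipschitz function of $\bW'$ in Frobenius norm. Hence $\frac1n\Tr\bR$ has variance $O(n^{-2})$, and $\bff^\top\bR\bff$ has sub-Gaussian deviations of order $n^{-1/2}$.

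Let $m:=\frac1n\E\Tr\bR$, so that $m\to a_0(\theta)$ and $z_n-m\to\theta$. Gaussian integration by parts gives $\E[\bW'\bR]=\frac1n\E[(\Tr\bR)\bR+\bR^2]$. Therefore
\[
(z_n-m-\bD)\,\E\bR=\bm I+O(1/n)
\]
in operator norm. Inverting and taking the trace yields $\hat H(z_n-m)=\hat H(\vartheta_n)+O(1/n)$. Since $H'(\theta)>0$, we get $z_n-m=\vartheta_n+O(1/n)$, and so $\E\bR=\bU+O(1/n)$. The almost sure limit follows.

By polarization, $\langle\bU\bff,\bR\bff\rangle\to\varrho$. The almost sure limit may also be differentiated in $z=\hat H(\vartheta)$, because both terms are bounded analytic functions near $H(\theta)$. This gives $\|\bR\bff\|^2\to\varrho/H'(\theta)$. By the resolvent identity,
\[
Z:=\sqrt n\,\bff^\top(\bR-\bU)\bff=\sqrt n\,(\bU\bff)^\top\big(\bW'-\tfrac1n\Tr\bU\big)\bR\bff.
\]
Integrating by parts in the factor $\bW'$, we obtain
\[
\E[Ze^{i\tau Z}]=2i\tau\,\E\big[\langle\bU\bff,\bR\bff\rangle\|\bR\bff\|^2e^{i\tau Z}\big]+O(n^{-1/2}).
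\]
So the characteristic function of $Z$ satisfies $\varphi_n'(\tau)=-2\tau\varrho^2H'(\theta)^{-1}\varphi_n(\tau)+o(1)$ locally uniformly in $\tau$, which proves the Gaussian limit.
\end{proof}

\section{General random matrix analysis}

\subsection{Reduction to a \texorpdfstring{$2\times2$}{2 by 2} matrix}\label{sec:reduction}

In this subsection $\bW$ is GOE. Put $\bw:=\hat\bW\be$. By orthogonal invariance, $\bV^\top\hat\bW\bV$ is independent of $\bw$. We may therefore take a normalized GOE matrix $\bW'$, independent of $\bw$, with $\bV^\top\bW'\bV=\bV^\top\hat\bW\bV$. We may also write
\[
\sqrt n\,w_i=\gamma_i:=g_i+\xi/\sqrt n,\qquad D_{ii}=\sigma(\gamma_i+\beta\kappa_ny_i),
\]
where $\xi,g_1,\dots,g_n$ are independent standard Gaussians and $\kappa_n:=\sum_iy_i/\|\by\|^2\to\kappa$.

Let $\bB:=\bW'+\bD$, $\bq:=\bw+\bD\be$, and $\bF:=[\sqrt\beta\,\bx\ \ \bq]$. For $z>\lambda_1(\bB)$, put $\bR(z):=(z-\bB)^{-1}$ and
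\[
\Gamma_n(z):=\bC(z)+\bF^\top\bR(z)_\perp\bF,\qquad\bC(z):=\begin{pmatrix}-1&\sqrt\beta\langle\bx,\be\rangle\\\sqrt\beta\langle\bx,\be\rangle&\langle\bq,\be\rangle-z\end{pmatrix}.
\]

\begin{lemma}\label{lem:schur}
For $z>\lambda_1(\bB)$, the numbers of eigenvalues of $\bL$ greater than $z$ and equal to $z$ are the numbers of positive and zero eigenvalues of $\Gamma_n(z)$. When $\Gamma_n(z)$ is invertible,
\[
\bJ^\top(z-\bL)^{-1}\bJ=-\Gamma_n(z)^{-1}-\bE_{11}.
\]
The same holds for $\tilde\bL$, with $(\Gamma_n)_{11}$, $\sqrt\beta\,\bV^\top\bx$, and $1$ in place of $\Gamma_n$, $\bJ$, and $\bE_{11}$.
\end{lemma}

\begin{proof}
On $\R\oplus\R^n$ consider
\[
\mathcal B:=\begin{pmatrix}1&-\sqrt\beta\,\bx^\top\\-\sqrt\beta\,\bx&z-\hat\bW-\bD\end{pmatrix}.
\]
The Schur complement of its first entry is $z-\bL$. Its block on $\be^\perp$ is $\bV^\top(z-\bB)\bV$, which is positive definite. The Schur complement of that block, acting on $\R\oplus\R\be$, is $-\Gamma_n(z)$. The counting claim follows from the additivity of inertia under Schur complements.

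Now compute the block of $\mathcal B^{-1}$ on $\R\oplus\R\be$. The first decomposition gives $\bE_{11}+\bJ^\top(z-\bL)^{-1}\bJ$, and the second gives $-\Gamma_n(z)^{-1}$. For $\tilde\bL$, delete the direction $\be$ from $\mathcal B$ and argue in the same way.
\end{proof}

For $\theta>\sigma_+$, let $\bU:=(\theta-\bD)^{-1}$ and define empirical versions of \eqref{eq:six}:
\[
\begin{aligned}
\hat a_0&:=\be^\top\bU\be,&\hat a_1&:=\be^\top\bU\bw,&\hat a_2&:=\bw^\top\bU\bw-\be^\top\bU\be-\be^\top\bw,\\
\hat b_0&:=\sqrt\beta\,\bx^\top\bU\be,\quad&\hat b_1&:=\sqrt\beta\,\bx^\top\bU\bw,\quad&\hat s&:=\beta\,\bx^\top\bU\bx.
\end{aligned}
\]
Then $\hat H=\theta+\hat a_0$. Let $\hat\Gamma$ be \eqref{eq:Gamma} formed from these quantities. A bar, as in $\bar a_0$ or $\bar\Gamma$, denotes the deterministic function computed with $(\eta_n,k/n)$ in place of $(\eta,p)$.

\begin{lemma}\label{lem:algebra}
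We have $\hat\Gamma(\theta)=\bC(\hat H(\theta))+\bF^\top\bU_\perp\bF$. Consequently,
\begin{equation}\label{eq:deriv}
-\hat\Gamma'(\theta)=\bF^\top\bU_\perp^2\bF+\hat H'(\theta)\bE_{22}.
\end{equation}
\end{lemma}

\begin{proof}
The $(1,1)$ entry is immediate from \eqref{eq:perp}. Since $\bq=\bw+\theta\be-\bU^{-1}\be$ and $\bU_\perp\be=0$, the same formula gives
\[
\bm h:=\be+\bU_\perp\bq=\bU\bw+\frac{1-\hat a_1}{\hat a_0}\,\bU\be,\qquad\langle\be,\bm h\rangle=1.
\]
The $(1,2)$ entry of the right side of the claim is $\sqrt\beta\langle\bx,\bm h\rangle=\hat b_1+\hat b_0(1-\hat a_1)/\hat a_0$. Its $(2,2)$ entry is
\[
\langle\bq,\bm h\rangle-\hat H=\bw^\top\bU\bw+\frac{\hat a_1(1-\hat a_1)}{\hat a_0}+\theta-\be^\top\bw-\frac{1-\hat a_1}{\hat a_0}-\theta-\hat a_0=\hat a_2-\frac{(1-\hat a_1)^2}{\hat a_0}.
\]
Both agree with $\hat\Gamma$. Finally, $\partial_\theta\bU_\perp=-\bU_\perp^2$ by the first expression in \eqref{eq:perp}.
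\end{proof}

\begin{lemma}\label{lem:lln}
Uniformly for deterministic $\theta$ in compact subsets of $(\sigma_+,\infty)$, we have $\hat s-\bar s=O_{\Ps}(\|\bx\|_4^2)$, and the other five differences are $O_{\Ps}(n^{-1/2})$. Moreover, on $(\theta_*,\infty)$,
\[
\hat H\to H,\qquad\hat\Gamma\to\Gamma,\qquad\Gamma_n\circ H\to\Gamma
\]
locally uniformly, together with their derivatives. These limits hold in probability, and almost surely if $k/\log n\to\infty$.
\end{lemma}

\begin{proof}
Each hatted quantity has the form $\sum_i\omega_i\phi_i(\gamma_i)$, where $|\phi_i(t)|\le C(1+t^2)$ and the weights $\omega_i$ are $1/n$, $x_i/\sqrt n$, or $x_i^2$. The barred quantity is $\sum_i\omega_i\E\phi_i(g_i)$. Given $\xi$, the terms are independent. Since $\sum_i|\omega_i|\le1$, the conditional mean differs from the barred quantity by $O_{\Ps}(n^{-1/2})$. The conditional variance is $O_{\Ps}(\sum_i\omega_i^2)$, and $\sum_i\omega_i^2$ equals $1/n$ or $\|\bx\|_4^4\ge1/n$. This proves the rates.

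The assumption on $\eta_n$ makes $y^2$ uniformly integrable under these measures. Hence $\|\bx\|_4\to0$, and the barred quantities converge to those in \eqref{eq:six}.

For almost sure convergence, Bernstein's inequality handles the first two kinds of weights. For the weights $x_i^2$, the $\phi_i$ are bounded. By Hoeffding's inequality, the terms with $|y_i|\le M$ deviate by a fixed amount with probability at most $2e^{-ck}$. The other terms have total weight that is uniformly small for large $M$.

Convergence of $\hat a_0$ shows that the empirical law of $\bD$ tends to $\nu$. Also $\|\bw\|\to1$. Conditionally on $\bw$, Proposition~\ref{prop:goe}, polarization, and \eqref{eq:perp} give $\Gamma_n(\hat H(\theta))-\hat\Gamma(\theta)\to0$. All the functions involved are analytic and bounded in fixed complex neighborhoods of the points considered, so Vitali's theorem gives the remaining claims.
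\end{proof}

\subsection{Monotonicity: Proof of Lemma~\ref{lem:mono}}

Since $\Gamma$ does not depend on the law of the noise, we may use GOE noise. The law of large numbers just proved also gives $\bF^\top\bV\bV^\top\bF\to\Sigma$ for a deterministic $\Sigma$. If $p=0$, then $\Sigma=\diag(\beta,\Var(g+\sigma(g)))$. If $p>0$, then $\Sigma$ is the covariance matrix of
\[
\big(\sqrt{\beta/(pm_2)}\,\varepsilon y,\ \ g+\sigma(g+\beta\kappa\varepsilon y)\big).
\]
The variable $\varepsilon y$ is not constant, by the exclusion in Definition~\ref{def:model}. The second coordinate is not constant given $\varepsilon y$, because $\sigma$ is bounded. In all cases, therefore, $\Sigma\succeq c_0\diag(\beta,1)$ for some $c_0>0$. Since $\bU_\perp^2\succeq(\theta+K)^{-2}\bV\bV^\top$, passing to the limit in \eqref{eq:deriv} gives
\begin{equation}\label{eq:mono}
-\Gamma'(\theta)\succeq c_0(\theta+K)^{-2}\diag(\beta,1)\qquad\text{for }\theta>\theta_*.
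\end{equation}

If $\beta>0$, the eigenvalues and diagonal entries of $\Gamma$ are thus strictly decreasing. If $\beta=0$, then $\Gamma=\diag(-1,\Gamma_{22})$ with $\Gamma_{22}$ strictly decreasing. As $\theta\to\infty$, we have $a_0\sim1/\theta$ and the other five functions are $O(1/\theta)$. So $\Gamma_{11}\to-1$, $\Gamma_{12}=O(1)$, and $\Gamma_{22}\to-\infty$, and $\Gamma$ is eventually negative definite. \qed

\medskip
Near $\theta_*$, each eigenvalue of $\Gamma$ either stays away from zero or leaves zero at least linearly, by \eqref{eq:mono}. We record the consequence
\begin{equation}\label{eq:inverse}
\|\Gamma(\theta)^{-1}\|=O\big(1/(\theta-\theta_*)\big)\qquad\text{as }\theta\downarrow\theta_*.
\end{equation}

\subsection{Comparison with Gaussian noise}

Let $\Lambda_m(\bM)$ be the sum of the $m$ largest eigenvalues of $\bM$. Let $\bL^G$ be the $\sigma$-Laplacian with the same signal as $\bL$ and with GOE noise.

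\begin{lemma}\label{lem:compare}
Fix $m\ge1$ and a bounded function $\phi$ with three bounded derivatives. Then, uniformly over all deterministic symmetric $\bA$,
\[
\E\phi(\Lambda_m(\bL+\bA))-\E\phi(\Lambda_m(\bL^G+\bA))\to0.
\]
The same holds after compressing both matrices to $\be^\perp$.
\end{lemma}

\begin{proof}
The last claim follows from the first: replace $\bA$ by $\bA-M\be\be^\top$ and let $M\to\infty$ with $n$ fixed.

\emph{Step 1: Truncation and smoothing.} Let $T:=n^{2/5}$. Obtain $\bX$ from $\bW$ by setting to zero the diagonal and all entries of modulus above $T$. The probability that some row loses two off-diagonal entries is $O(n^3T^{-8})=o(1)$. By \eqref{eq:tail}, $\max_{i,j}|W_{ij}|=o_{\Ps}(\sqrt n)$. So the largest absolute row sum of $(\bW-\bX)/\sqrt n$ is $o_{\Ps}(1)$, and replacing $\bW$ by $\bX$ changes $\bL$ by $o_{\Ps}(1)$ in norm. The truncated entries satisfy
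\begin{equation}\label{eq:moments}
\E X_{12}=O(n^{-6/5}),\qquad\E X_{12}^2=1+O(n^{-4/5}),\qquad\E|X_{12}|^3=O(1).
\end{equation}
Truncate the GOE matrix in the same way.

Next let $t:=\log^2n$ and convolve $\sigma$ with a Gaussian of standard deviation $1/t$. This changes $\sigma$ by $O(1/t)$ uniformly, and makes $\|\sigma^{(r)}\|_\infty=O(t^{r-1})$ for $r=1,2,3$. Write $\bM=\bM(\bX)$ for $\bL+\bA$ after these changes.

Let $\mathcal M$ act on the exterior power $\bigwedge^m\R^n$ by
\[
\mathcal M(\bv_1\wedge\dots\wedge\bv_m)=\sum_l\bv_1\wedge\dots\wedge\bM\bv_l\wedge\dots\wedge\bv_m.
\]
It is symmetric and linear in $\bM$, and its top eigenvalue is $\Lambda_m(\bM)$. Put
\[
Z:=\Tr e^{t\mathcal M},\qquad\rho:=e^{t\mathcal M}/Z,\qquad\Phi(\bX):=\phi(t^{-1}\log Z).
\]
Since $0\le t^{-1}\log Z-\Lambda_m(\bM)\le m/\log n$, it suffices to compare $\E\Phi$ under the two truncated laws.

\emph{Step 2: Influence of one entry.} The standard basis of $\bigwedge^m\R^n$ is indexed by the $m$-subsets of $[n]$. Fix $i<j$, let $\Pi$ project onto the subsets that meet $\{i,j\}$, and put $\pi_{ij}:=\Tr(\Pi\rho)\le1$. Each subset meets at most $mn$ pairs, so
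\begin{equation}\label{eq:sumpi}
\sum_{i<j}\pi_{ij}\le mn.
\end{equation}
Let $\partial$ be the derivative in $X_{ij}=X_{ji}$, and let $\delta:=t/\sqrt n$. Only rows $i$ and $j$ have sums depending on this entry, so $\partial^r\bM$ is supported on the $\{i,j\}$ block. Hence $N_r:=t\,\partial^r\mathcal M$ satisfies $N_r=\Pi N_r\Pi$ and $\|N_r\|\le C\delta^r$ for $r=1,2,3$.

For $0<\tau\le1$, Jensen's inequality in an eigenbasis of $\Pi\rho^\tau\Pi$ on the range of $\Pi$ gives $\Tr[(\Pi\rho^\tau\Pi)^{1/\tau}]\le\pi_{ij}$. Let $P_l=\Pi P_l\Pi$ be any operators, and let $\tau_l\ge0$ sum to $1$. H\"older's inequality for Schatten norms then gives
\begin{equation}\label{eq:holder}
\big|\Tr(P_1\rho^{\tau_1}\cdots P_d\rho^{\tau_d})\big|\le\pi_{ij}\prod_l\|P_l\|.
\end{equation}
By Duhamel's formula, $\partial^rZ/Z$ is a finite sum of integrals of such traces against finite measures, with $P_l=N_{r_l}$ and $\sum_lr_l=r$. So $|\partial^rZ|/Z\le C\delta^r\pi_{ij}$. Since $\pi_{ij}\le1$ and $t\ge1$, the chain rule gives
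\begin{equation}\label{eq:influence}
|\partial^r\Phi|\le Ct^{-1}\delta^r\pi_{ij}\qquad(r=1,2,3).
\end{equation}
Likewise, \eqref{eq:holder} applied to
\[
\partial\pi_{ij}=\int_0^1\Tr(\Pi\rho^\tau N_1\rho^{1-\tau})\,d\tau-\pi_{ij}\Tr(N_1\rho)
\]
gives $|\partial\pi_{ij}|\le C\delta\pi_{ij}$. As $\delta T\to0$, for large $n$ the weight $\pi_{ij}$ changes by at most a factor $2$ when $X_{ij}$ ranges over $[-T,T]$. No constant depends on $\bA$.

\emph{Step 3: Interpolation.} Let $\mu_0,\mu_1$ be the two truncated entry laws, and let $\bX^\tau$ have independent entries of law $(1-\tau)\mu_0+\tau\mu_1$ above the diagonal. Then
\[
\frac d{d\tau}\E\Phi(\bX^\tau)=\sum_{i<j}\E\int\Phi\big(\bX^\tau\text{ with }X_{ij}\text{ set to }v\big)\,d(\mu_1-\mu_0)(v).
\]
Expand each integrand to second order at $v=0$. By \eqref{eq:moments}, \eqref{eq:influence}, and the stability of $\pi_{ij}$, each summand has modulus at most
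\[
Ct^{-1}\big(\delta n^{-6/5}+\delta^2n^{-4/5}+\delta^3\big)\,\E\pi_{ij}(\bX^\tau).
\]
By \eqref{eq:sumpi}, the sum is $O(t^2/\sqrt n)=o(1)$. Integrating over $\tau\in[0,1]$ finishes the proof.
\end{proof}

\subsection{Largest eigenvalues: Proof of Theorem~\ref{thm:main}, eigenvalue part}

Here and in the next subsection we treat $\bL$. The argument for $\tilde\bL$ is the same, using the compressed versions of Lemmas~\ref{lem:schur} and~\ref{lem:compare}. Along with part (1), we prove that
\begin{equation}\label{eq:resolvent}
\mathcal G_n(z):=\bJ^\top(z-\bL)^{-1}\bJ\ \to\ \mathcal G(z):=-\Gamma(H^{-1}(z))^{-1}-\bE_{11}\qquad\text{for }z>H(\theta_1).
\end{equation}

\emph{Case 1: GOE noise.} Let $\theta>\theta_*$ differ from $\theta_1$ and $\theta_2$. Then $\Gamma(\theta)$ is invertible and has $\#\{j:\theta_j>\theta\}$ positive eigenvalues. By Lemmas~\ref{lem:schur} and~\ref{lem:lln}, this is eventually the number of eigenvalues of $\bL$ above $H(\theta)$. Also, by interlacing and Proposition~\ref{prop:goe},
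\[
\lambda_j(\bL)\ge\lambda_j(\tilde\bL)\ge\lambda_j(\bV^\top\bB\bV)\ge\lambda_{j+1}(\bB)\to\lambda_*.
\]
Together these prove part (1). The same two lemmas give \eqref{eq:resolvent}. Both limits are almost sure when $k/\log n\to\infty$.

\emph{Case 2: General noise.} By Lemma~\ref{lem:compare} with $\bA=0$, each $\Lambda_m(\bL)$ has the same limit in probability as $\Lambda_m(\bL^G)$. This proves part (1).

For \eqref{eq:resolvent}, fix $\bm d\in\R^2$, $z>H(\theta_1)$, and $\tau>0$, and put $\bA:=\tau\bJ\bm d\bm d^\top\bJ^\top$. On the event $\lambda_1(\bL)<z$,
\[
\bm d^\top\mathcal G_n(z)\bm d<1/\tau\quad\Longleftrightarrow\quad\lambda_1(\bL+\bA)<z.
\]
Suppose $\bm d^\top\mathcal G(z)\bm d<1/\tau$. By continuity, the same holds at some $z'\in(H(\theta_1),z)$. Case 1 then gives $\lambda_1(\bL^G+\bA)<z'$ with probability tending to one. By Lemma~\ref{lem:compare}, $\lambda_1(\bL+\bA)<z$ with probability tending to one. The reverse inequality transfers in the same way, using some $z'>z$. As $\tau$ and $\bm d$ were arbitrary, \eqref{eq:resolvent} follows. \qed

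\subsection{Overlaps: Proof of Theorem~\ref{thm:main}, eigenvector part}\label{sec:vectors}

We use only part (1) and \eqref{eq:resolvent}. By the spectral theorem,
\[
\mathcal G_n(z)=\sum_l\frac{\bo_l\bo_l^\top}{z-\lambda_l(\bL)},\qquad\sum_l\|\bo_l\|^2=\beta+1.
\]
By part (1), these functions are eventually analytic and bounded near each compact subset of the connected domain
\[
\mathbb C\setminus\big((-\infty,\lambda_*]\cup\{H(\theta_1),H(\theta_2)\}\big).
\]
By \eqref{eq:resolvent} and Vitali's theorem, they converge locally uniformly there. The function $\mathcal G$ is meromorphic near $(\lambda_*,\infty)$, so by the identity theorem it agrees with the limit near this half-line.

In the setting of part (2), the kernel of $\Gamma(\theta_j)$ is one-dimensional by Lemma~\ref{lem:mono}, and the normalization of $\bc$ is possible by \eqref{eq:mono}. Integrating around a small circle centered at $H(\theta_j)$ gives
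\[
\bo_j\bo_j^\top\to\operatorname*{Res}_{z=H(\theta_j)}\mathcal G(z)=\frac{H'(\theta_j)}{-\bc^\top\Gamma'(\theta_j)\bc}\,\bc\bc^\top=\bc\bc^\top.
\]

Now let $\theta_j=\theta_*$, and take real $z$ slightly above $\lambda_*$. The terms of $\mathcal G_n(z)$ that come from outliers stay bounded as $z\downarrow\lambda_*$. All other terms are eventually positive semidefinite. So for $i=1,2$,
\begin{equation}\label{eq:edge}
\limsup_{n\to\infty}\,(\bo_j)_i^2\le\liminf_{\theta\downarrow\theta_*}\,(H(\theta)-\lambda_*)\,\big|(\Gamma(\theta)^{-1})_{ii}\big|.
\end{equation}
The right side vanishes if $\Gamma^{-1}$ stays bounded. If $H'(\theta_*)=0$, then $H(\theta)-\lambda_*=o(\theta-\theta_*)$, and it vanishes by \eqref{eq:inverse}. \qed

\subsection{Fluctuations: Proof of Theorem~\ref{thm:clt}}

We return to the notation of Section~\ref{sec:reduction}. Let $\bar\theta$ be the barred version of $\theta_j$, so that $\bar z=\bar H(\bar\theta)$, $\lambda_j(\bar\Gamma(\bar\theta))=0$, and $\bar\theta\to\theta_j$. Let $\vartheta_n$ be the solution of $\hat H(\vartheta_n)=\bar z$ near $\theta_j$. It depends only on $\bw$, and by Lemma~\ref{lem:lln},
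\begin{equation}\label{eq:shift}
\vartheta_n-\bar\theta=-\frac{\hat a_0(\bar\theta)-\bar a_0(\bar\theta)}{H'(\theta_j)}+o_{\Ps}(n^{-1/2}).
\end{equation}

\emph{Step 1: Linearization.} Write $\Gamma_n(\bar z)-\bar\Gamma(\bar\theta)=\Delta_1+\Delta_2$, where
\[
\Delta_1:=\hat\Gamma(\vartheta_n)-\bar\Gamma(\bar\theta),\qquad\Delta_2:=\Gamma_n(\bar z)-\hat\Gamma(\vartheta_n).
\]
The fourth moment assumption gives $\|\bx\|_4^2=O(k^{-1/2})$, so $\Delta_1=O_{\Ps}(k^{-1/2})$. Proposition~\ref{prop:goe} gives $\Delta_2=O_{\Ps}(n^{-1/2})$. First-order perturbation of a simple eigenvalue yields
\[
\lambda_j(\Gamma_n(\bar z))=\bc^\top(\Delta_1+\Delta_2)\bc/\|\bc\|^2+o_{\Ps}(k^{-1/2}).
\]
By Lemma~\ref{lem:schur}, the function $z\mapsto\lambda_j(\Gamma_n(z))$ vanishes at $\lambda_j(\bL)$. By Lemma~\ref{lem:lln} and the normalization of $\bc$, its derivative between $\bar z$ and $\lambda_j(\bL)$ tends to $-1/\|\bc\|^2$. Therefore
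\[
\lambda_j(\bL)-\bar z=\bc^\top\Delta_1\bc+\bc^\top\Delta_2\bc+o_{\Ps}(k^{-1/2}).
\]

\emph{Step 2: The row sums.} As a function of the six quantities, $\bc^\top\Gamma\bc$ has differential
\[
c_1^2\,ds+2c_1c_2\,db_1+c_2^2\,da_2+2\alpha(c_1\,db_0+c_2\,da_1)+\alpha^2\,da_0.
\]
By \eqref{eq:shift}, moving from $\bar\theta$ to $\vartheta_n$ adds one more copy of $da_0$. Substituting the definitions of the hatted quantities gives
\[
\bc^\top\Delta_1\bc=\frac1n\sum_i\big(\psi_i(\gamma_i)-\E\psi_i(g_i)\big)+o_{\Ps}(k^{-1/2}),
\]
where
\[
\psi_i(t):=\frac{(c_1\sqrt{\beta n}\,x_i+c_2t+\alpha)^2+1-c_2^2}{\bar\theta-\sigma(t+\beta\kappa_ny_i)}-c_2^2\,t.
\]
Given $\xi$, the summands are independent. Uniform integrability of $y^4$ gives $\max_iy_i^2=o(\sqrt k)$ and hence Lindeberg's condition.

If $p=0$, every contribution other than $c_1^2(\hat s-\bar s)$ is $O_{\Ps}(n^{-1/2})=o_{\Ps}(k^{-1/2})$. The same is true of the shift in its mean caused by $\xi$, and of $\Delta_2$. The conditional variance of $\sqrt k\,c_1^2\hat s$ tends to $\beta^2c_1^4m_2^{-2}\E[y^4\Var(u_1\mid y)]$. This proves the theorem for $p=0$.

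If $p>0$, shifting the Gaussian density gives, for $|\tau|\le1$,
\[
\E\psi_i(g+\tau)=\E\psi_i(g)+\tau\,\E[g\psi_i(g)]+O\big(\tau^2(1+y_i^2)\big).
\]
Take $\tau=\xi/\sqrt n$. Then $\sqrt n\,\bc^\top\Delta_1\bc$ converges in distribution to $\xi\,\E[g\psi]$ plus an independent centered Gaussian of variance $\E\Var(\psi\mid\varepsilon y)$.

\emph{Step 3: The independent block.} Let $\bU=(\vartheta_n-\bD)^{-1}$ and $\bR=\bR(\bar z)$. Add a multiple of $\be$ to $\bF\bc$ to obtain a vector $\bff$ with $\be^\top\bU\bff=0$. Both $\bR_\perp$ and $\bU_\perp$ annihilate $\be$, so $\bU\bff=\bU_\perp\bF\bc$ and
\[
\bc^\top\Delta_2\bc=\bff^\top(\bR-\bU)\bff-\frac{(\be^\top(\bR-\bU)\bff)^2}{\be^\top\bR\be}=\bff^\top(\bR-\bU)\bff+O_{\Ps}(1/n).
\]
By \eqref{eq:deriv}, $\|\bU\bff\|^2\to H'(\theta_j)(1-c_2^2)$. By Proposition~\ref{prop:goe}, conditionally on $\bw$, the variable $\sqrt n\,\bc^\top\Delta_2\bc$ is asymptotically a centered Gaussian of variance $2H'(\theta_j)(1-c_2^2)^2$. Since $\Delta_1$ is a function of $\bw$, the two limits are independent. Adding the variances and using $k/n\to p$ completes the proof. \qed

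\section{Specific models}

\subsection{Planted Submatrix and Planted Clique: Proof of Theorem~\ref{thm:sep}}\label{sec:planted}

Let $\bW$ have Rademacher entries off the diagonal and zeros on it. The $\pm1$ adjacency matrix in the Planted Clique model is $\bW+\bone_S\bone_S^\top-\bW_{S,S}-\bm I_S$. After division by $\sqrt n$, the last two terms have norm and largest row sum $O_{\Ps}(n^{-1/4}\sqrt{\log n})$. Together with the rounding of $k$, they change $\bL$ by $o_{\Ps}(1)$ in norm. This preserves Theorem~\ref{thm:main}(1) and \eqref{eq:resolvent}, and hence all of Section~\ref{sec:vectors}. So both models are described by $\eta=\delta_1$ and $p=0$.

For these parameters, $u=1/(\theta-\sigma(g))$ and a Gaussian change of measure gives
\[
s=\E[uf],\qquad f:=\beta e^{\beta g-\beta^2/2},\qquad N:=\E f^2=\beta^2e^{\beta^2}.
\]
We have $N<1$ at $\beta=0.753$, and $1<N<1.0122$ at $\beta=0.756$. For $\theta>\theta_*$ we have $\E u^2<1$. By monotone convergence, $u$ has a limit in $L^2$ as $\theta\downarrow\theta_*$, so $s$ and $\Gamma_{22}$ are continuous on $[\theta_*,\infty)$.

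\begin{lemma}\label{lem:cap}
If $\beta\le0.756$, $\theta\ge\theta_*$, and $s(\theta)\ge1$, then $\Gamma_{22}(\theta)>0$.
\end{lemma}

\begin{proof}
Since $\E u^2\le1\le\E[uf]$, we have $\E(u-f)^2\le N-1$. This forces $\beta>0.753$ and $\|u-f\|_{L^2}<0.111$. As $\E f=\beta$ and $\E[gf]=\beta^2$, it follows that $a_0\ge0.642$ and $0.456\le a_1\le1$. Hence $t:=(1-a_1)/a_0$ lies in $[0,0.85]$.

Let $q:=(g+t)^2-1$. Direct computation gives
\[
\Gamma_{22}=\E[uq]-2t,\qquad\E q^2=t^4+4t^2+2,
\]
and
\[
\E[fq]=\beta(\beta+t)^2\ge2t+2\beta-1/\beta\ge2t+0.177.
\]
Therefore
\[
\E(14f-q)^2-(14-2t)^2\le196(N-1)+t^4+2-28\cdot0.177\le2.392+0.523+2-4.956<0.
\]
By Cauchy--Schwarz, $\E[uq]=14\,\E[uf]-\E[u(14f-q)]>14-(14-2t)=2t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
For (1), suppose first that $s(\theta_*)\ge1$. Then $s(\ts)=1$, so Lemma~\ref{lem:cap} gives $\td>\ts$, and Corollary~\ref{cor:sparse} applies.

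Suppose instead that $s(\theta_*)<1$. Then $\ts=\theta_*$, so again $\lambda_1(\bL)\to H(\td)$, which is the limit under pure noise. If $\td>\theta_*$, the overlap vanishes by Corollary~\ref{cor:sparse}. If $\td=\theta_*$, it vanishes by \eqref{eq:edge}, because $(\Gamma^{-1})_{11}=1/(s-1)$ stays bounded.

For (2), choose $\tau\in(1/N,1/\sqrt N)$. Viewing $f$ as a function of $g$, put
\[
u:=\min\{M,\max\{1/M,\tau f\}\},\qquad\sigma:=-1/u.
\]
This $\sigma$ is bounded, Lipschitz, and non-decreasing, and $u=1/(\theta-\sigma)$ at $\theta=0$. For large $M$ we have $\E u^2<1<\E[uf]$, so $\theta_*<0<\ts$. By Theorem~\ref{thm:main}, $\tilde\bL$ has an outlier with positive overlap, while under pure noise it has none. Finally, for any $\sigma$ with $\ts>\theta_*$, Lemma~\ref{lem:cap} gives $\td>\ts>\theta_*$.
\end{proof}

\subsection{Dense signals: Proof of Proposition~\ref{prop:dense}}

At $\ts$ we have $s=1$, so $\Gamma_{11}=-b_0^2/a_0<0$ and
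\[
\det\Gamma=-\frac{b_0^2}{a_0}\big(a_2+2r(1-a_1)+r^2a_0\big).
\]
Since $\lambda_2(\Gamma)<0$, the eigenvalue $\lambda_1(\Gamma(\ts))$ has the sign of the expression in parentheses. By Lemma~\ref{lem:mono}, so does $\theta_1-\ts$. The first claim follows because $H$ is strictly increasing on $[\theta_*,\infty)$.

Now let $\sigma(t)=\tanh(\delta t)$ and $\delta\downarrow0$. Locally uniformly in $\theta>1$, we have $s\to\beta/\theta$, $H'\to1-\theta^{-2}>0$, and $\E[yu_1]\to m_1/\theta$. So $\ts\to\beta$, and the hypotheses hold for small $\delta$. Gaussian integration by parts gives
\[
a_1=\E\,\partial_gu=O(\delta),\qquad a_2=\E\,\partial_g^2u=O(\delta^2),\qquad r=\frac{\E[y\,\partial_gu_1]}{\E[yu_1]}=\frac\delta\beta(1+o(1)).
\]
The expression in parentheses is thus $2\delta/\beta+o(\delta)>0$. \qed

\subsection{Repeated transitions: Proof of Proposition~\ref{prop:reentry}}

Let $\beta_i:=2\cdot4^{i-1}$. Define $\omega(\beta_i):=2/\beta_i$ for odd $i$ and $\omega(\beta_i):=1/(2\beta_i)$ for even $i$. Extend $\omega$ linearly between these points and as a constant outside $[\beta_1,\beta_N]$. Then $\omega$ is non-increasing, bounded away from zero, and equal to $1$ on $(-\infty,2]$.

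Let $\eta$ put mass $\delta^{3/2}$ at $-1$ and the remaining mass at $\delta$. As $\delta\downarrow0$, we have $m_1\sim\delta$ and $m_2\sim\delta^{3/2}$, so $\kappa\to\infty$. Take
\[
\sigma(t):=1-1/\omega(-t/\kappa),
\]
which is bounded, Lipschitz, and non-decreasing, with $\sigma_+=0$.

The atom at $-1$ carries asymptotically all of $m_2$. Hence, locally uniformly in $\theta>0$,
\[
H'(\theta)\to1-\theta^{-2},\qquad\Gamma_{22}(\theta)\to-\theta,\qquad s(\theta)\to\frac{\beta}{\theta-1+1/\omega(\beta)}.
\]
So $\theta_*\to1$, and $\td=\theta_*$ for small $\delta$. At $\beta=\beta_i$, the value $s(\theta_*)$ tends to $\beta_i\omega(\beta_i)$, which is $2$ for odd $i$ and $1/2$ for even $i$. For small $\delta$, therefore, $\ts>\theta_*$ exactly when $i$ is odd, and Theorem~\ref{thm:main} applies. \qed

\section{Future directions}

Two borderline questions about eigenvectors remain open. One is the tie $\theta_1=\theta_2>\theta_*$, where the two outliers have the same limit. The other is exact criticality at an edge with $H'(\theta_*)>0$. Theorem~\ref{thm:main} locates the eigenvalues in both cases.

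Theorem~\ref{thm:clt} is limited to outliers and to Gaussian noise. Lemma~\ref{lem:compare} is too coarse to transfer it, and for dense signals we expect higher cumulants of the noise to enter. We also do not determine the fluctuations of the eigenvalues that stick to $\lambda_*$.

Finally, Theorem~\ref{thm:main} reduces the choice of $\sigma$ for a dense signal to maximizing the explicit overlap $c_1^2/\beta$. It would be interesting to solve this problem and compare the optimum with message passing.

\end{document}
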